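\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A short proof of the amenability test for\\ univariate analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amenability is a property of a function which ensures that its backward stable algorithms are forward stable. Beltr\'an proved that a nonzero real analytic function on an interval of positive numbers is amenable if its condition number and an auxiliary quotient $H$ satisfy certain conditions at the ends of the interval. We give a self-contained proof that rests on one identity and the mean value theorem. It treats bounded and unbounded intervals together and does not need the hypothesis on the zeros originally imposed at $0$ and $\infty$. It also gives the amenability constant $2+\sup|H|$, which is the best possible in terms of $\sup|H|$.
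\end{abstract}

\section{Introduction}
A floating point algorithm can be judged by its forward error, which measures how wrong the output is, or by its backward error, which measures how far the input must be moved to make that output right \cite{Higham}. The condition number relates the two, but only to first order. To obtain a bound that holds uniformly over all inputs, one must know that small perturbations keep the input in the domain and do not increase the condition number by much.

Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} called functions with these two properties \emph{amenable}. They proved that backward stability implies forward stability for such functions, and that forward stable algorithms for two amenable functions can be composed stably if the functions are also \emph{compatible}. Beltr\'an \cite{Beltran} then gave tests for both notions for real analytic functions of one variable. His main result reduces the verification of amenability to computing limits at the ends of the domain.

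The only earlier proof of that test known to us is the original one \cite[Section 5.1]{Beltran}. It invokes a general criterion proved in the appendix of \cite{BNV} and quoted as \cite[Lemma 5.1]{Beltran}. The first hypothesis of this criterion concerns sequences approaching the boundary or the zeros of $f$, and is checked by a power series expansion and a subsequence argument. The second is a differential inequality, checked by differentiating $xf'/f$ and making another expansion at the multiple zeros. Intervals reaching $0$ or $\infty$ are the subject of three further statements, whose similar proofs are omitted.

The proof given here goes directly to the definition. We show that the reciprocal of one plus the condition number, \emph{extended by zero outside the domain}, is Lipschitz. Both requirements of amenability then follow from a single inequality. For the computation we use $f/(xf')$, which is analytic at the positive zeros of $f$, where $xf'/f$ has poles. One identity for this quotient accounts for the zeros and gives the Lipschitz bound. The general criterion, the sequences, the two series computations and the distinction between four kinds of interval are no longer needed.

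The ingredients have precedents. Our identity \eqref{eq:identity} is the reciprocal form of the derivative computed in \cite[Section 5.1]{Beltran}. Demmel \cite{Demmel} estimated the distance to ill-posedness by bounding the gradient of a condition number by its square, and the criterion of \cite{BNV} assumes an inequality of that type. Lipschitz continuity of a reciprocal condition number is a familiar tool for polynomial systems, see \cite[Proposition 4.7]{BCL} and \cite{TT}. Our last step is the usual way of obtaining a slowly varying metric from a Lipschitz function, compare \cite[Section 1.4]{Hormander}. No result from these works is needed in the proofs.

We first fix the notation, which is that of \cite{Beltran}.

\subsection{The condition number}
Relative errors are measured by $\dist(x,y)=|\log(y/x)|$ when $xy>0$. We set $\dist(0,0)=0$, and $\dist(x,y)=\infty$ in the remaining cases. If $f\not\equiv0$ is real analytic on an open interval, its condition number for this distance is
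\begin{equation}\label{eq:kappa}
\kappa(f,x)=\begin{cases}
0&\text{if }x=0,\\
\infty&\text{if }x\neq0\text{ and }f(x)=0,\\
|xf'(x)/f(x)|&\text{otherwise.}
\end{cases}
\end{equation}
The zero function has condition number $0$. We write $\mu(f,x)=1+\kappa(f,x)$.

\subsection{Amenability and compatibility of functions}
The next two definitions are the univariate cases of those in \cite{BNV}.

\begin{definition}\label{def:amenable}
A real analytic function $f$ on an open set $\Omega\subseteq\R$ is \emph{amenable} with constant $C>0$ if, for every $x\in\Omega$ with $\kappa(f,x)<\infty$ and every $y\in\R$,
\[
\dist(x,y)<\frac{1}{C\mu(f,x)}\quad\Longrightarrow\quad y\in\Omega\ \text{ and }\ \mu(f,y)\leq C\mu(f,x).
\]
\end{definition}

\begin{definition}\label{def:compatible}
Let $g$ and $h$ be real analytic on open intervals, with the image of $h$ inside the domain of $g$. They are \emph{compatible} if, for some $C>0$ and all $x$ in the domain of $h$,\footnote{The second factor is misprinted as $\mu(g,x)$ in \cite[Definition 1.6]{Beltran}. The form given here is the one used in \cite[Section 5.2]{Beltran} and in \cite{BNV}.}
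\[
\mu(g,h(x))\,\mu(h,x)\leq C\mu(g\circ h,x).
\]
\end{definition}

\section{The tests for functions of one variable}
This section contains the statements. Their proofs are in Section \ref{sec:proofs}.

\subsection{Sufficient conditions for amenability}
Wherever the denominator is not zero, let
\[
H(f,x)=\frac{x^2f(x)f''(x)}{f(x)^2+x^2f'(x)^2}.
\]
The following statement contains Propositions 2.1--2.4 of \cite{Beltran}.

\begin{proposition}\label{prop:main}
Let $0\leq a<b\leq\infty$, and let $f:(a,b)\to\R$ be real analytic and not identically zero. Suppose that:
\begin{enumerate}
\item $\kappa(f,x)\to\infty$ at each endpoint of $(a,b)$ other than $0$ and $\infty$.
\item $\limsup|H(f,x)|<\infty$ at both endpoints.
\end{enumerate}
Then $M=\sup_x|H(f,x)|$ is finite, and $f$ is amenable with constant $M+2$.

The condition in item 2 always holds at a finite endpoint, including $0$, if $f$ extends analytically to a neighborhood of that endpoint.
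\end{proposition}

When $a=0$ or $b=\infty$, it is also assumed in \cite{Beltran} that $\kappa(f,x_j)\to\infty$ whenever $x_j$ tends to that endpoint and its distance to the zero set of $f$ tends to $0$. This assumption follows from the other two, because inequality \eqref{eq:lipschitz} below gives $1/\mu(f,x)\leq(M+1)\dist(x,z)$ for every zero $z$ of $f$.

Other domains are handled by cutting them at $0$ and replacing $f(x)$ by $f(-x)$ on the negative side. A constant $C\geq1$ that works on each of the resulting intervals works on the whole domain, since the only point at finite distance from $0$ is $0$ itself.

\subsection{Conditions for compatibility}
For completeness we include the test of \cite[Proposition 2.5]{Beltran}, together with its easy converse.

\begin{proposition}\label{prop:compatible}
Two functions $g$ and $h$ as in Definition \ref{def:compatible} are compatible if and only if
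\[
A(x)=\frac{\kappa(h,x)+\kappa(g,h(x))}{1+\kappa(g\circ h,x)}
\]
is bounded on the domain of $h$, where $\infty/\infty$ is read as $1$.
\end{proposition}

\section{Some amenable functions}
\subsection{Elementary functions}
Table \ref{tab:amenable} lists the constants that Proposition \ref{prop:main} gives for four of the examples in \cite{Beltran}. Item 1 has to be checked only at the poles of the tangent, where it is visible from the formula for $\kappa$. The tangent is considered in \cite{Beltran} on finitely many periods. Since the constant $4$ works on every period, it works on the whole domain.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{ccccc}
\toprule
$f(x)$ & Domain & $\kappa(f,x)$ & $H(f,x)$ & Constant\\
\midrule
$e^x$ & $\R$ & $|x|$ & $\dfrac{x^2}{1+x^2}$ & $3$\\
$\log x$ & $(0,\infty)$ & $\dfrac{1}{|t|}$ & $-\dfrac{t}{1+t^2}$ & $\dfrac52$\\
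$\sin(\log x)$ & $(0,\infty)$ & $|\cot t|$ & $-(\sin t+\cos t)\sin t$ & $\dfrac{5+\sqrt2}{2}$\\
$\tan x$ & $\R\setminus(\frac\pi2+\pi\Z)$ & $\left|\dfrac{2x}{\sin 2x}\right|$ & $\dfrac{8x^2\sin^2x}{4x^2+\sin^22x}$ & $4$\\
\bottomrule
\end{tabular}
\caption{Some amenability constants. In the formulas, $x\neq0$ and $t=\log x$.}
\label{tab:amenable}
\end{table}

\subsection{Functions for which the constant is optimal}
Given $M\geq0$, let $f(x)=(x-1)^{1/(M+1)}$ on $(1,\infty)$. Then
\[
\kappa(f,x)=\frac{x}{(M+1)(x-1)},\qquad H(f,x)=-\frac{M}{1+\kappa(f,x)^{-2}},
\]
so Proposition \ref{prop:main} applies and $\sup|H|=M$. Let $C$ be any amenability constant for $f$, fix $0<\lambda<1/C$, and define $y$ by $\log y=\log x-\lambda/\mu(f,x)$. By Definition \ref{def:amenable}, we have $1<y<x$ and $\mu(f,x)/\mu(f,y)\geq1/C$. Since $1/\mu(f,x)\sim(M+1)\log x$ as $x\to1$, this ratio tends to $1-\lambda(M+1)$. Letting $\lambda\to1/C$ gives $C\geq M+2$. Hence the constant in Proposition \ref{prop:main} cannot be lowered for any value of $M$.

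\section{Some non-amenable functions}
Suppose that $f\not\equiv0$ is amenable on $(a,b)\subseteq(0,\infty)$ with constant $C$, and let $c\in(0,\infty)$ be an endpoint or a zero of $f$. The conclusion of Definition \ref{def:amenable} fails for $y=c$, so
\begin{equation}\label{eq:necessary}
\mu(f,x)\,\dist(x,c)\geq 1/C\qquad\text{for all }x\in(a,b),\ x\neq c.
\end{equation}
Thus item 1 of Proposition \ref{prop:main} is necessary. Two known examples satisfy item 1 but violate \eqref{eq:necessary}, which shows that item 2 cannot be omitted. For $1+\sqrt{x-1}$ on $(1,\infty)$, from \cite{Beltran}, $\mu$ grows only like $(x-1)^{-1/2}$ as $x\to1$. For $\sin x$ on $(0,\infty)$, from \cite{BNV}, we have $\mu=1$ at $k\pi+\pi/2$, and the distance from this point to the zero $k\pi$ tends to $0$ as $k\to\infty$.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:main}}
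If $f$ is constant, then $\kappa=H=0$, item 1 forces $(a,b)=(0,\infty)$, and the claims are clear. Otherwise the set $Z$ of zeros of $ff'$ has no accumulation point in $(a,b)$. With the convention $1/\infty=0$, put
\[
N(x)=\frac{f(x)}{xf'(x)},\qquad
r(x)=\begin{cases}1/\mu(f,x)&\text{if }x\in(a,b),\\ 0&\text{if }x\in(0,\infty)\setminus(a,b).\end{cases}
\]
On $(a,b)\setminus Z$, formula \eqref{eq:kappa} and the quotient rule give
\begin{equation}\label{eq:identity}
r=\frac{|N|}{1+|N|},\qquad xN'=1-N-\frac{ff''}{(f')^2}=1-N-(1+N^2)H.
\end{equation}

Both $r$ and $H$ are continuous where $f\neq0$. At a zero of $f$, the order of vanishing of $f'$ is one less than that of $f$, so $N$ extends analytically with value $0$. By \eqref{eq:identity}, $r$ is continuous there too, and $H$ extends continuously. Item 1 now says that $r$ is continuous on all of $(0,\infty)$, and item 2 gives $M<\infty$.

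On $(a,b)\setminus Z$, using \eqref{eq:identity} again,
\[
|xr'|=\frac{|1-N-(1+N^2)H|}{(1+|N|)^2}\leq M+1.
\]
Only finitely many points of $Z$ lie between two points $x,y\in(a,b)$. The mean value theorem, applied to $t\mapsto r(e^t)$ on each of the resulting pieces, yields
\begin{equation}\label{eq:lipschitz}
|r(x)-r(y)|\leq(M+1)\,\dist(x,y).
\end{equation}
For $x\in(a,b)$ this holds for every $y>0$: it passes to an endpoint by continuity, and beyond the endpoint $r(y)$ stays $0$ while the distance grows.

Let $C=M+2$. If $r(x)>0$ and $\dist(x,y)\leq r(x)/C$, then $y>0$ and
\[
r(y)\geq r(x)-\frac{M+1}{C}\,r(x)=\frac{r(x)}{C}>0.
\]
Therefore $y\in(a,b)$ and $\mu(f,y)\leq C\mu(f,x)$, so $f$ is amenable with constant $C$.

For the last assertion, suppose that $f$ extends analytically to a neighborhood of a finite endpoint $c$. If $c>0$, the continuity argument above, applied to the extension, shows that $H$ is bounded near $c$. If $c=0$, then $|H|\leq x^2|f''/f|$ is bounded near $0$, because $f''/f$ has at most a double pole. \qed

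\subsection{Proof of Proposition \ref{prop:compatible}}
We use the chain rule, as in \cite[Section 5.2]{Beltran}. Write $\alpha=\kappa(h,x)$, $\beta=\kappa(g,h(x))$ and $\gamma=\kappa(g\circ h,x)$. Where $\gamma=\infty$, the compatibility inequality holds and $A(x)\leq1$, so we need only consider points with $\gamma<\infty$.

Suppose that $A\leq K$, so that $\alpha$ and $\beta$ are finite. If $\alpha\beta\neq0$, then $x$, $h(x)$ and $g(h(x))$ are nonzero by \eqref{eq:kappa}, and the chain rule gives $\alpha\beta=\gamma$. Thus $\alpha\beta\leq\gamma$ in every case, and
\[
(1+\alpha)(1+\beta)\leq1+\gamma+\alpha+\beta\leq(1+K)(1+\gamma).
\]
The converse follows from $\alpha+\beta\leq(1+\alpha)(1+\beta)$. \qed

\end{document}
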